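# The Exact Performance Ratio of Complete-Linkage on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract:** Complete-linkage is the classic bottom-up heuristic for minimizing the maximum cluster diameter. Alpert and Kahng (1997) showed that its performance ratio for points on a line is at least 5/2, and left the tight value open. We determine this value for every number of clusters $k$. It is 2 for $k=2,3$; it is 5/2 for $k=4,5$; it is 27/10 for $6\le k\le 9$; and it is $52/19\approx 2.737$ for all $k\ge 10$. The bounds hold under every tie-breaking rule. We also determine the ratio on the line when complete-linkage may use $k'$ clusters against an optimum with $k$, for $k\le k'\le 5k/4-1$.

**Keywords:** Complete-linkage; Agglomerative clustering; Diameter criterion; Performance ratio; One-dimensional data.

## 1. Introduction

Let $V$ be a set of $n$ distinct points on the real line. The *diameter* of a cluster $C\subseteq V$ is $diam(C)=\max C-\min C$. The *cost* $f(P^k)$ of a partition $P^k$ into $k$ clusters is its largest cluster diameter. For $1<k<n$, we write $\hat P^k$ for a partition of least cost.

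The *complete-linkage* (CL) algorithm starts from singletons and repeatedly merges two clusters whose union has least diameter. Its *performance ratio* for $k$ is the supremum of $f(P^k)/f(\hat P^k)$ over all $V$ and all partitions $P^k$ that CL can produce.

The ratio has been studied in three settings:

- **General metrics:** Dasgupta and Long (2005) gave a lower bound of $\Omega(\log k)$, which Arutyunova, Großwendt, Röglin, Schmidt, and Wargalla (2021) raised to $\Omega(k)$.
- **Fixed dimension:** Ackermann, Blömer, Kuntze, and Sohler (2014) gave an upper bound of $O(\log k)$, which Großwendt and Röglin (2017) lowered to a constant depending on the dimension.
- **The line:** Alpert and Kahng (1997) noted that the ratio is 2 for $k=2,3$. They proved that it is at least 5/2 for $k=4$, and raised the question of a tight bound. Ackermann et al. also obtained the lower bound 5/2 for $k\ge4$, and reported an upper bound of 3. We know of no narrower range.

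In this work, we prove that the performance ratio on the line is exactly the following number $\rho_k$.

| $k$ | 2, 3 | 4, 5 | 6, 7, 8, 9 | 10 or more |
|---|---|---|---|---|
| $\rho_k$ | 2 | 5/2 | 27/10 | 52/19 |

Thus the example of Alpert and Kahng is best possible for four and five clusters, and for no larger number. On the line, their dynamic program finds an optimal partition by splitting the sorted ordering. Hence $\rho_k$ also measures exactly how much their method can gain over CL on such data.

Section 2 collects basic properties of CL. Section 3 reduces the problem to configurations that we call chains, and Section 4 derives the upper bounds from them. Section 5 gives matching instances, Section 6 treats extra clusters, and Section 7 concludes.

## 2. Review of the Complete-Linkage (CL) Algorithm

On the line, CL merges only neighboring clusters, so every cluster consists of consecutive points. We call its extreme points its *left end* and *right end*. A point that is a left or right end at some moment was one at all earlier moments.

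The *height* of a merge is the diameter of the cluster it creates. Heights never decrease, so $f(P^k)$ is the height of the merge performed when $k+1$ clusters remain. The greedy rule gives the following fact, which we use throughout.

**Remark 1:** If the segment $[x,y]$ contains two whole clusters just before a merge of height $t$, then $t\le y-x$. ■

To verify examples it is convenient to perform merges out of order. Let $W,X,Y,Z$ be consecutive clusters. The merge of $X$ and $Y$ is *locally minimal* if
$$diam(X\cup Y)\le\min\{diam(W\cup X),\ diam(Y\cup Z)\}.$$
A missing neighbor imposes no condition. The next remark is a form of the reciprocal-neighbor principle (Benzécri 1982).

**Remark 2:** Suppose that a sequence of locally minimal merges leads from singletons to a partition $P$. Suppose also that every union of two neighboring clusters of $P$ has diameter greater than all heights in the sequence. Then some execution of CL passes through $P$.

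**Proof:** Perform the merges in order of height. This is possible because a cluster has larger diameter than its two parts. Assume that the next merge has height $t$ while two neighbors $X,Y$ have $diam(X\cup Y)<t$.

The clusters $X,Y$ do not both belong to $P$, and no pending merge joins them to each other. Take the first merge of the original sequence that consumes one of them. By symmetry, assume that it joins $X$ to a cluster $W$ on its left. This merge is pending, so its height is at least $t$. When it occurred in the original sequence, the right neighbor of $X$ was a subset of $Y$. Hence $t\le diam(W\cup X)\le diam(X\cup Y)$, a contradiction. ■

**Remark 3:** Every execution of CL is the unique execution on an arbitrarily small perturbation of $V$. Hence the performance ratio does not depend on how ties are broken.

**Proof:** Run CL until one cluster remains. Each merge closes one gap between consecutive points. Lengthen the gap closed by the $i$-th merge by $3^i\eta$, where $\eta>0$ is small. At step $i$, the chosen union gains less than $3^{i+1}\eta$ in diameter. Every competing union contains a gap closed later, and gains at least $3^{i+1}\eta$. ■

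## 3. The Chain Formulation

Scale $V$ so that $f(\hat P^k)=1$. By covering $V$ greedily from the left, we divide it into at most $k$ sets of consecutive points, each of diameter at most 1. We call these the *optimal intervals*. Fix an execution of CL, and a moment at which the next merge has height $D$. Like Großwendt and Röglin (2017), we examine how the current clusters overlap the optimal ones.

The *surplus* of a sequence of consecutive current clusters is the number of its clusters minus the number of optimal intervals it meets. A *chain of length $m$* is an inclusion-minimal sequence $B_0,\ldots,B_m$ with positive surplus.

**Lemma 1:** *A chain of length $m$ meets exactly $m$ optimal intervals $O_1,\ldots,O_m$, numbered from the left. For $1\le j\le m$, the interval $O_j$ contains both the right end of $B_{j-1}$ and the left end of $B_j$.*

**Proof:** The chain meets at most $m$ intervals. By minimality, $B_0,\ldots,B_{j-1}$ meet at least $j$ intervals, and $B_j,\ldots,B_m$ meet at least $m-j+1$. So the chain meets exactly $m$. Moreover, the right end of $B_{j-1}$ lies in $O_j$ or later, and the left end of $B_j$ lies in $O_j$ or earlier. Both therefore lie in $O_j$. ■

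Restrict each $O_j$ to the points of the chain. Let $l_j,r_j$ be the ends of $O_j$, and let $a_j,b_j$ be the ends of $B_j$. Then
$$l_j\le b_{j-1}<a_j\le r_j,\qquad r_j-l_j\le1.$$
For $1\le j<m$ we call $B_j$ a *bridge*. Its diameter is the sum of three lengths:
$$\lambda_j=r_j-a_j,\qquad g_j=l_{j+1}-r_j,\qquad v_j=b_j-l_{j+1}.$$
These are its part in $O_j$, the empty gap between $O_j$ and $O_{j+1}$, and its part in $O_{j+1}$. We also put
$$h_j=\lambda_j+g_j,\qquad s_j=g_j+v_j,\qquad h_0=s_m=0,$$
and $\beta_j=r_j-b_{j-1}$ for $1\le j\le m$. Every bridge satisfies $\lambda_j<\beta_j$ and $v_j+\beta_{j+1}\le1$.

Since $D\le diam(B_{j-1}\cup B_j)=h_{j-1}+(r_j-l_j)+s_j$, we have
$$h_{j-1}+s_j\ge D-1\qquad(1\le j\le m),\tag{1}$$
and consequently
$$h_{j-1}+g_j\ge D-2+\beta_{j+1}\qquad(1\le j<m).\tag{2}$$

Reflecting the line turns a chain into a chain, and exchanges the roles of $\lambda$ and $v$, and of $h$ and $s$. Every statement below therefore has a mirror image.

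## 4. Bounding the Diameter

We will see that for large $D$, the bridges near the left of a chain finish by absorbing a cluster on their right, while those near the right do the opposite. The bounds come from the place where the direction changes.

### 4.1 How a Cluster Can Grow

**Lemma 2:** *Suppose that $p<u$ are left ends just before a merge of height $t$. Let $x$ be the right end of the cluster that begins at $u$, and let $\gamma=u-p$. Then:*

*(i) $t\le x-p\le4\gamma$;*

*(ii) if $y>x$ is a right end at that moment, then $t\le\gamma+(y-p)/2$.*

**Proof:** Remark 1 gives $t\le x-p$. Let $u=x_0<x_1<\cdots<x_q=x$ be the successive right ends of the cluster that begins at $u$. Just before $[u,x_i]$ was created, the segment $[p,x_{i-1}]$ contained two clusters. Hence $x_i-u\le x_{i-1}-p$, that is, $x_i-x_{i-1}\le\gamma$.

This proves (i) when $q\le1$. If $q\ge2$, then $[x_{q-2},x_q]$ contained two clusters just before $[u,x_{q-1}]$ was created. Thus $x_{q-1}-u\le2\gamma$ and $x-u\le3\gamma$, which proves (i).

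For (ii) we claim that $x-u\le y-x+\gamma$. This is trivial if $q=0$. Otherwise it holds because $[x_{q-1},y]$ contained two clusters just before $[u,x]$ was created. Rearranging gives $x-p\le\gamma+(y-p)/2$. ■

**Lemma 3:** *Let $l<a\le b<r$ with $r-l\le1$. Suppose that $l,a$ are left ends and $b,r$ are right ends just before a merge of height greater than $1/2$. Then $(b-l)+(r-a)\le3/2$.*

**Proof:** The segment $[l,r]$ cannot contain four clusters, because two disjoint pairs would each span more than $1/2$. So the points of $[a,b]$ already form one cluster. If $a<b$, it was created from two clusters $[a,x]$ and $[x',b]$. Remark 1 applied to $[l,x]$ and to $[x',r]$ gives $2(b-a)\le1$. Hence $(b-l)+(r-a)=(r-l)+(b-a)\le3/2$. ■

### 4.2 How a Bridge Is Formed

We distinguish three merges in the history of a bridge $B_j$. They occur in the following order, and some may coincide.

- The *crossing* is the first merge to put $r_j$ and $l_{j+1}$ together. Its height is $\tau_j\ge g_j$.
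- The *closing* is the first merge to put $a_j$ and $l_{j+1}$ together. Its height is $\sigma_j$. The left member of this merge is a cluster $[a_j,w_j]$ with $w_j\le r_j$.
- The *completion* is the merge that creates $B_j$.

The mirror image of Lemma 2(i), applied to the right ends $b_{j-1}<w_j$, gives
$$h_j\le\sigma_j\le4\beta_j.\tag{3}$$

We call $B_j$ *plain* if its crossing is its closing, and *compound* otherwise. A plain bridge has $h_j\le\tau_j$. For a compound bridge, $w_j<r_j$ are both right ends just before the crossing. Remark 1 and Lemma 2(i) then give
$$g_j\le\tau_j\le\lambda_j,\qquad h_j\le2\lambda_j,\qquad\tau_j\le4(r_j-w_j).\tag{4}$$

We say that $B_j$ *leans right* if its closing is not its completion. Equivalently, the right member of the completion is a cluster $[u_j,b_j]$ with $u_j>l_{j+1}$. *Leaning left* is the mirror notion. No bridge leans both ways, and a bridge completed by its crossing leans neither way.

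Suppose that $B_j$ leans right, and put $\gamma_j=u_j-l_{j+1}$. Just before the crossing, $l_{j+1}$ and $u_j$ are left ends. Lemma 2(i) gives
$$\tau_j\le v_j,\qquad\tau_j\le4\gamma_j.\tag{5}$$
At that moment, the cluster that begins at $u_j$ ends either at $b_j$ or before it. By the two parts of Lemma 2,
$$v_j\le4\gamma_j\quad\text{or}\quad\tau_j\le\gamma_j+v_j/2.\tag{6}$$
Remark 1, applied to $[u_j,b_{j+1}]$ at the completion of $B_j$, gives
$$h_j+v_j\le1-\gamma_j+s_{j+1}.\tag{7}$$

Finally, suppose that $B_j$ leans right and that $B_{j+1}$ is also a bridge. We call $B_j$ *early* if its completion precedes the closing of $B_{j+1}$, and *late* otherwise. Just before the first of these two merges, $[u_j,w_{j+1}]$ contains two clusters. Therefore
$$diam(B_j)\le w_{j+1}-u_j\ \text{ if $B_j$ is early},\qquad \sigma_{j+1}\le w_{j+1}-u_j\ \text{ if $B_j$ is late}.\tag{8}$$
We always have $w_{j+1}-u_j\le1-\gamma_j$. If $B_{j+1}$ is compound, then (4) and (5) give
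$$w_{j+1}-u_j\le1-(\tau_j+\tau_{j+1})/4.\tag{9}$$

### 4.3 Short Chains

**Lemma 4:** *If $D>2$, then $B_1$ leans right and $m\ge4$. If $D>5/2$, then in addition $B_1$ is plain, $B_2$ leans right, and $m\ge6$.*

**Proof:** Let $D>2$. By (1), $m\ge2$. Remark 1 applied to $[l_1,w_1]$ gives $\sigma_1\le r_1-l_1\le1$, whereas $diam(B_1)\ge s_1\ge D-1>1$. Thus $B_1$ leans right. By reflection $B_{m-1}$ leans left, so $m\ge3$. By (8), $B_1$ is late and $h_2\le\sigma_2\le1$. Since (1) requires $h_{m-1}>1$, we get $m\ge4$.

Now let $D>5/2$. From $g_1+v_1>3/2$ and $g_1\le v_1\le1$ we obtain $g_1>1/2$, $v_1>3/4$ and $\beta_2<1/4$. If $B_1$ were compound, then $h_1\ge2g_1>1\ge\sigma_1$, contrary to (3). So $B_1$ is plain.

Suppose that $B_2$ does not lean right. Then $\sigma_2=diam(B_2)\ge s_2$, so
$$\tau_1+\sigma_2\ge h_1+s_2>3/2.$$
Both heights are at most 1, so both exceed $1/2$. Apply Lemma 3 to $l_2<u_1\le b_1<w_2$, just before the earlier of the crossing of $B_1$ and the closing of $B_2$. Together with (5) and (8), it gives
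$$\tau_1+\sigma_2\le(b_1-l_2)+(w_2-u_1)\le3/2,$$
a contradiction. Hence $B_2$ leans right. By reflection $B_{m-2}$ leans left, so $m\ge5$.

If $B_2$ is plain then $h_2\le v_2$, and otherwise $h_2\le2\lambda_2<1/2$. If $m=5$, the mirror statement is $s_3\le\max\{\lambda_3,1/2\}$. Since $v_2+\lambda_3\le1$, it would follow that $h_2+s_3\le3/2$, contrary to (1). So $m\ge6$. ■

### 4.4 Long Chains

In Lemmas 5 to 7 we assume that $D>2.7$. Let $B_{i+1}$ be the first bridge that does not lean right. It exists because $B_{m-1}$ leans left, and $i\ge2$ by Lemma 4. Put
$$\theta=\frac{9D}{13}-1>0.86.$$

**Lemma 5:** *We have $s_1\ge\theta$, and the following hold for $1\le j\le i$.*

*(a) If $B_j$ is compound and $B_{j-1}$ is plain, then $h_j\le(6-D-\beta_{j+1})/4$.*

*(b) If $B_j$ and $B_{j-1}$ are both compound, then $\beta_j<0.35$ and $h_j<0.7$.*

*(c) $s_{j+1}\ge\theta$.*

*(d) If $B_{j+1}$ is compound, then $B_j$ is late.*

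**Proof:** We use induction on $j$.

*Basis:* By (1), $s_1\ge D-1\ge\theta$. This is (c) for $j=0$. Since $B_1$ is plain, every compound bridge is preceded by a bridge.

*Induction:* Assume the statements for all smaller indices.

(a) By (d) for $j-1$, the bridge $B_{j-1}$ is late. It is also plain, so $\tau_{j-1}\ge h_{j-1}$. Now (8) and (9) give $h_j\le\sigma_j\le1-(h_{j-1}+g_j)/4$, and (2) yields the claim.

(b) By (2) and (4), $\beta_j<h_{j-2}+\beta_{j-1}-0.7$. There are three cases.

- If $B_{j-2}$ is plain, then $h_{j-2}\le v_{j-2}\le1-\beta_{j-1}$. So $\beta_j<0.3$.
- If $B_{j-2}$ is compound and $B_{j-3}$ is plain, the first case applied to $j-1$ gives $\beta_{j-1}<0.3$. Part (a) gives $h_{j-2}<0.825-\beta_{j-1}/4$. So $\beta_j<0.125+\tfrac34(0.3)=0.35$.
- If $B_{j-2}$ and $B_{j-3}$ are both compound, then $h_{j-2}<0.7$ and $\beta_{j-1}<0.35$ by induction. So $\beta_j<0.35$.

In every case $h_j\le2\lambda_j<2\beta_j<0.7$.

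(c) If $B_j$ is plain, then $v_j\ge h_j$ and $\gamma_j\ge h_j/4$ by (5). So (7) gives $\tfrac94h_j\le1+s_{j+1}$. With (1),
$$D\le1+h_j+s_{j+1}\le\tfrac{13}{9}(1+s_{j+1}),$$
which is the claim. If $B_j$ is compound, then (1) together with (a) or (b) gives $s_{j+1}\ge(5D-10)/4$ or $s_{j+1}\ge D-1.7$. Both quantities exceed $\theta$ when $D>2.7$.

(d) Suppose that $B_{j+1}$ is compound and $B_j$ is early. By (8), (9) and (2),
$$s_j=diam(B_j)-\lambda_j\le1-\frac{h_j+g_{j+1}}4<0.825.$$
This contradicts $s_j\ge\theta$. ■

**Lemma 6:** *The bridge $B_{i+1}$ leans neither way. Moreover,*
$$h_i+v_i\le1-\gamma_i\qquad\text{and}\qquad D/2-1\le h_i\le\tau_i\le4\gamma_i.\tag{10}$$

**Proof:** Since $B_{i+1}$ does not lean right, $\sigma_{i+1}=diam(B_{i+1})\ge s_{i+1}>0.86$. By (3), $\beta_{i+1}>0.2$.

Suppose that $B_i$ is late. Then $s_{i+1}\le1-\gamma_i$ by (8), so $\gamma_i<0.14$, and (1) gives $h_i>0.7+\gamma_i$. Since $\tau_i\le4\gamma_i<h_i$, the bridge $B_i$ is compound. By Lemma 5(b), $B_{i-1}$ is plain. Lemma 5(a) now gives $h_i<0.775$. We obtain in turn
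$$\gamma_i<0.075,\qquad g_i\le4\gamma_i<0.3,\qquad\lambda_i=h_i-g_i>0.4,\qquad h_{i-1}\le v_{i-1}<0.6.$$
Thus $h_{i-1}+g_i<0.9$, whereas (2) gives $h_{i-1}+g_i>0.9$.

So $B_i$ is early, and (8) gives the first inequality of (10). By Lemma 5(d), $B_{i+1}$ is plain. It is therefore completed by its crossing, and leans neither way.

Just before that crossing, $[a_i,r_{i+1}]$ contains two clusters. Hence $s_{i+1}\le h_i+1$, and (1) gives $h_i\ge D/2-1>0.35$. On the other hand, $\lambda_i=diam(B_i)-s_i<0.14$. So $h_i>2\lambda_i$, and $B_i$ is plain by (4). Therefore $h_i\le\tau_i\le4\gamma_i$. ■

**Lemma 7:** *We have $m\ge10$ and $D\le52/19$.*

**Proof:** By (10), $s_i\le1-\gamma_i$. Also $v_1\ge s_1/2>0.85$, so $\beta_2<0.15$.

If $i=3$, then (1) gives $h_2\ge D-1-s_3>0.7$, whereas (3) gives $h_2<0.6$.

If $i=2$, then $h_2>0.35$. By (10) and (3), both $\gamma_2$ and $\beta_2$ exceed $0.0875$. Hence $0.85<v_1<0.9125$ and $\tau_1\ge s_1-v_1>0.7875$. Either alternative of (6) then gives $\gamma_1>0.2125$. By (7),
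$$1.7<s_1\le h_1+v_1\le1-\gamma_1+s_2\le2-\gamma_1-\gamma_2<1.7,$$
which is impossible.

Thus $i\ge4$, so $B_1,\ldots,B_4$ lean right. By reflection $B_{m-4},\ldots,B_{m-1}$ lean left, while $B_{i+1}$ leans neither way. There are at least nine bridges, so $m\ge10$.

Suppose now that $D>52/19$. Then $s_i\ge\theta>17/19$, so $\gamma_i<2/19$. By (10), $h_i>7/19$ and $g_i\le4\gamma_i<8/19$. Consequently $v_i=s_i-g_i>9/19>4\gamma_i$, and the second alternative of (6) must hold. With (10), it gives
$$h_i\le\gamma_i+\frac{v_i}2\le\gamma_i+\frac{1-\gamma_i-h_i}2.$$
So $3h_i\le1+\gamma_i<21/19$, contrary to $h_i>7/19$. ■

**Theorem 1:** *For $k\ge2$, if there is a chain of length at most $k$, then $D\le\rho_k$. In particular, every execution of CL on the line satisfies $f(P^k)\le\rho_k\,f(\hat P^k)$.*

**Proof:** The first statement combines Lemmas 4 and 7. For the second, take the moment at which $k+1$ clusters remain. These clusters have positive surplus, so they include a chain of length at most $k$, and $D=f(P^k)$. ■

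## 5. Worst-Case Instances

Following Alpert and Kahng (1997) and Ackermann et al. (2014), we imitate solid segments by many closely spaced points. Let $\varepsilon=2^{-N}$ with $N\ge3$. When $\ell$ divides $b-a$, define the *bars*
$$[a,b)_\ell=\{a,\ a+\ell\varepsilon,\ \ldots,\ b-\ell\varepsilon\},\qquad(a,b]_\ell=\{a+\ell\varepsilon,\ a+2\ell\varepsilon,\ \ldots,\ b\}.$$
A bar consists of $(b-a)/\ell$ consecutive *blocks* of $2^N$ points each.

Suppose that all other points are at distance at least $\ell/2$ from a bar. Then its blocks can be formed in $N$ rounds of locally minimal merges, each round pairing off the clusters of the bar from left to right. To see this, consider a merge of two clusters with $c\le2^{N-1}$ points each. It extends either cluster by $c\ell\varepsilon\le\ell/2$. Adding a neighbor on the other side, whether inside or outside the bar, would extend that cluster by at least as much. Every bar below meets this distance condition.

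Once the blocks are formed, we perform the merges of a table from top to bottom. A row gives the new cluster $X\cup Y$, written as an interval that stands for the data points in it. It also gives the three diameters in the definition of local minimality. Each instance is symmetric, and every row except the last is performed in both halves.

### 5.1 Six Clusters

Take the following three sets and their mirror images about 390:
$$\{0,\ 80+17\varepsilon\},\qquad\{148\}\cup[165,216)_{17}\cup\{228\},$$
$$\{256\}\cup(263,284]_7\cup\{298,\ 301,\ 336+7\varepsilon\}.$$
These six sets show that $f(\hat P^6)\le80+17\varepsilon$.

**TABLE 1.** Locally minimal merges for $k=6$.

| New cluster | $diam(W\cup X)$ | Height | $diam(Y\cup Z)$ |
|---|---|---|---|
| (263, 277] | 14 | 14 − 7ε | 14 − 7ε |
| [298, 301] | 21 − 7ε | 3 | 35 + 7ε |
| (263, 284] | 21 | 21 − 7ε | 24 − 7ε |
| [228, 256] | 29 | 28 | 28 |
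| [165, 199) | 34 − 17ε | 34 − 17ε | 34 − 17ε |
| [165, 216) | 51 − 17ε | 51 − 17ε | 57 |
| (263, 301] | 56 | 38 − 7ε | 38 + 7ε |
| [80 + 17ε, 148] | 80 + 17ε | 68 − 17ε | 68 − 17ε |
| [228, 301] | 91 | 73 | 73 |
| [80 + 17ε, 216) | 148 | 136 − 34ε | 136 |
| [336 + 7ε, 444 − 7ε] | 108 + 7ε | 108 − 14ε | 108 + 7ε |

Seven clusters remain: $\{0\}$, $[80+17\varepsilon,216)$, $[228,301]$, their mirror images, and the central pair. From the left to the center, the unions of neighbors have diameters
$$216-17\varepsilon,\quad221-17\varepsilon,\quad216-7\varepsilon.$$
By Remark 2, CL can reach this partition, and then $f(P^6)=216-17\varepsilon$.

### 5.2 Ten Clusters

Take the following five sets and their mirror images about 153:
$$\{0,19\},\qquad\{35\}\cup[40,52)_4\cup\{54\},\qquad\{60\}\cup(63,73]_5\cup\{79+4\varepsilon\},$$
$$\{95\}\cup[99,111)_4\cup\{114\},\qquad\{121\}\cup(123,128]_1\cup\{131,\ 140+\varepsilon\}.$$
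These ten sets show that $f(\hat P^{10})\le19+4\varepsilon$.

**TABLE 2.** Locally minimal merges for $k=10$.

| New cluster | $diam(W\cup X)$ | Height | $diam(Y\cup Z)$ |
|---|---|---|---|
| [40, 48) | 9 − 4ε | 8 − 4ε | 8 − 4ε |
| [54, 60] | 6 | 6 | 8 |
| [40, 52) | 13 − 4ε | 12 − 4ε | 12 |
| (63, 73] | 14 | 10 − 5ε | 11 − ε |
| (123, 125] | 3 | 2 − ε | 2 − ε |
| (126, 128] | 2 − ε | 2 − ε | 4 − ε |
| (123, 126] | 4 | 3 − ε | 3 − ε |
| (123, 128] | 5 | 5 − ε | 5 − ε |
| [114, 121] | 7 | 7 | 7 |
| [99, 107) | 8 − 4ε | 8 − 4ε | 8 − 4ε |
| [99, 111) | 12 − 4ε | 12 − 4ε | 14 |
| (123, 131] | 14 | 8 − ε | 9 + ε |
| [114, 131] | 22 | 17 | 17 |
| [19, 35] | 19 | 16 | 17 − 4ε |
| [79 + 4ε, 95] | 16 − ε | 16 − 4ε | 16 − 4ε |
| [54, 73] | 20 | 19 | 32 − 5ε |
| [19, 52) | 35 | 33 − 4ε | 33 |
| [79 + 4ε, 111) | 41 | 32 − 8ε | 32 |
| [140 + ε, 166 − ε] | 26 + ε | 26 − 2ε | 26 + ε |

Eleven clusters remain: $\{0\}$, $[19,52)$, $[54,73]$, $[79+4\varepsilon,111)$, $[114,131]$, their mirror images, and the central pair. From the left to the center, the unions of neighbors have diameters
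$$52-4\varepsilon,\quad54,\quad57-4\varepsilon,\quad52-4\varepsilon,\quad52-\varepsilon.$$
By Remark 2, CL can reach this partition, and then $f(P^{10})=52-4\varepsilon$.

**Theorem 2:** *For every $k\ge2$ and every tie-breaking rule, the performance ratio of CL on the line is exactly $\rho_k$.*

**Proof:** Theorem 1 gives the upper bound. For $k=2$, the points $0,1,2,3$ give ratio 2 when the middle pair is merged first. For $k=4$, Alpert and Kahng (1997, Remark 3) give instances on the line with ratio arbitrarily close to 5/2; see also Ackermann et al. (2014, Section 4.1). For $k=6$ and $k=10$, the instances above give $216/80=27/10$ and $52/19$ as $\varepsilon\to0$.

Adding one very distant point turns an instance for $k$ into an instance for $k+1$ with the same ratio. Finally, Remark 3 removes the ties. ■

## 6. Allowing Extra Clusters

One might hope to avoid the worst case by stopping CL a few merges early. The chain formulation determines how early it must stop.

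**Theorem 3:** *Let $k\le k'\le5k/4-1$, and put $m=\lfloor k/(k'-k+1)\rfloor$. Over all executions of CL on more than $k'$ points of the line, the supremum of $f(P^{k'})/f(\hat P^k)$ is $\rho_m$.*

**Proof:** Put $t=k'-k+1$, and note that $m\ge4$.

For the lower bound, take $t$ widely separated copies of a nearly extremal instance for $m$ clusters, and add $k-tm$ distant points. Let CL perform each merge in all copies before going on to the next. It reaches $t(m+1)+(k-tm)=k'+1$ clusters, and its next merge has the same height as in the single instance. The optimal cost with $k$ clusters is at most that of the single instance with $m$ clusters.

For the upper bound, consider the moment at which $k'+1$ clusters remain, with the scaling of Section 3. Since $\rho_m\ge5/2$, we may assume that $D>5/2$.

The current clusters have surplus at least $t$. Choose a chain whose last cluster $C$ is leftmost. The clusters before $C$ have surplus at most 0, and they share exactly one optimal interval with the clusters from $C$ onward. The latter therefore have surplus at least $t-1$. Repeating this step yields $t$ chains, each beginning at or after the last cluster of the previous one.

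We claim that no two of these chains meet the same optimal interval. Otherwise, an optimal interval with ends $l,r$ contains the last cluster of one chain and the first cluster of the next. Since $D>1$, these are the same cluster, with ends $a,b$ satisfying $l<a\le b<r$. In the chain on the right,
$$5/2<D\le(r-a)+g_1+v_1\le(r-a)+g_1+1,\qquad g_1\le\sigma_1\le r-a\le1.$$
Hence $r-a>3/4$, and the crossing at $r$ has height greater than $1/2$. By reflection, $b-l>3/4$, and the crossing at $l$ also has height greater than $1/2$. This contradicts Lemma 3, applied just before the earlier of the two crossings.

One of the $t$ chains therefore has length at most $\lfloor k/t\rfloor=m$, and Theorem 1 gives $D\le\rho_m$. ■

In particular, the ratio stays at $52/19$ as long as $k'+1\le11k/10$. It then equals $27/10$ while $k'+1\le7k/6$, and $5/2$ after that while $k'+1\le5k/4$.

## 7. Conclusion

We have settled the one-dimensional case of the question of Alpert and Kahng for every number of clusters. Their lower bound of 5/2 can be raised to 52/19 and no further, and ten is the smallest number of clusters for which the ratio reaches this value. The same ratios hold for minimizing the largest radius with unrestricted centers, because the radius of a set on the line is half its diameter.

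Our upper bounds depend on the order of the line and do not apply to multidimensional data. On the line, we leave open the full tradeoff between diameter and number of clusters for $k'>5k/4-1$.
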